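# A Trichotomy for Preference Elicitation with Local Convex Classes of Valuations in Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Which restrictions on the bidders' valuations allow a combinatorial auction to run with little communication? This question has mostly been studied one class at a time. We answer it for all classes of monotone valuations that are convex and local. A class is *convex* if it contains the additive valuations and is closed under nonnegative linear combinations, renaming items, and adding worthless items. It is *local* if membership can be checked by varying a constant number of items at a time.

The answer depends only on the signs of the weights in the hypercube (Möbius) representation. With $m$ items, there are three cases.

1. If some level of the hypercube carries only zero weights, polynomially many value queries find an optimal allocation.
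2. Otherwise, if some level $d$ carries no positive weight, a randomized protocol achieves approximation ratio $2d^2$ with polynomial communication, while some constant ratio greater than 1 requires $2^{\Omega(m)}$ bits.
3. In every remaining case, ratio $m^c$ requires $2^{m^c}$ bits for some $c>0$, when the number of bidders may grow with $m$.

For exact allocation, locality is unnecessary. With three or more bidders, a convex class admits polynomial elicitation with value queries if and only if its valuations are $k$-wise dependent for a constant $k$. With two bidders, supermodular classes are the only further possibility. All our lower bounds hold for randomized protocols with arbitrary messages.

## 1 Introduction

In a combinatorial auction (CA), $m$ items are divided among $n$ bidders, each of whom has a private value for every bundle. A bidder cannot be expected to list $2^m$ numbers. In *preference elicitation*, the auctioneer instead asks questions until it knows enough to choose a good allocation.

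Without assumptions on the valuations, this approach has severe limits. Finding an optimal allocation requires exponential communication [17], and so does approximating the optimal welfare within $m^{1/2-\epsilon}$ [16]. Ratio $O(\sqrt m)$ is attainable [4].

Much work has therefore considered restricted classes. Read-once, Toolbox and $k$-wise dependent valuations can be learned completely with polynomially many value queries [5, 22]. Other classes permit optimal allocation without being learnable [3]; gross substitutes are the main example [17]. Subadditive valuations and their subclasses admit constant approximation ratios [6, 9], and separate constructions give lower bounds for XOS [6], submodular [7] and subadditive [8] bidders. Maxima of positive hypergraph valuations of rank $k$ admit ratio $k+1$ [10].

Santi, Conitzer and Sandholm [19] asked for a general explanation of what makes a class easy to elicit. They proposed the *hypercube representation* as a tool. It writes the value of a bundle as a sum of weights, one for each sub-bundle, and several of their classes are described by which weights are zero, positive or negative. They proved a necessary condition for polynomial elicitation and left the characterization open. Characterizations through certificates are known for learning Boolean functions [13], but they do not say which economic assumptions make allocation easy.

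We show that, for a broad family of assumptions, the signs of the hypercube weights give the answer.

### 1.1 Convex and local restrictions

Many assumptions on valuations are *convex*: if a bidder's valuation satisfies the assumption in each of several scenarios, so does her expected valuation. Submodular, supermodular, subadditive, XOS, coverage and $k$-wise dependent valuations all have this property.

Many are also *local*: they constrain how a few items interact, whatever else the bidder owns. Submodularity and supermodularity constrain two items at a time, and $k$-wise dependence constrains $k+1$. Another example is the requirement that receiving one item changes the marginal value of any other by at most one percent. Section 2 gives the formal definitions.

We assume free disposal throughout. We measure communication and queries, and place no limit on local computation.

### 1.2 Our contribution

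Our results are the following.

- We classify all local convex classes (Theorem 5). The best approximation ratio achievable with polynomial communication is 1, a constant greater than 1, or $m^{\Theta(1)}$. The signs of the weights determine which case holds.

- We prove that a single level without positive weights suffices for a constant ratio in a local class (Theorem 1). If all differences of order $d$ are nonpositive, a randomized protocol attains ratio $2d^2$, whatever the signs at the other levels. Submodularity is the case $d=2$. The protocol uses bids on individual items as well as value queries.

- We prove that the magnitudes allowed by a local convex restriction are irrelevant to approximation (Theorem 2). Unless the class is $k$-wise dependent, it is as hard to approximate as the class defined by its signs alone, up to a polynomial change in the number of items. In particular, every strict local convex relaxation of submodularity is as hard in this sense as unrestricted valuations.

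- We characterize exact elicitation for all convex classes, local or not (Theorem 6 and Corollary 2). With three bidders, polynomially many value queries suffice exactly when the class is $k$-wise dependent. The lower bound holds for arbitrary messages. With two bidders, supermodularity is the only exception.

To our knowledge, this is the first classification of this kind for the communication complexity of CAs. It is similar in spirit to the classification of Boolean constraint satisfaction problems by approximability [15].

Three of our techniques have clear precedents. Bidding a sample of the price distribution is due to Feldman et al. [11]. Splitting items by means of the multilinear extension is used by Vondrák [21]. Dobzinski and Vondrák [7] combine codes with continuous constructions to embed set disjointness in submodular valuations.

## 2 Preliminaries

Let $I$ be a finite set of items. A *valuation* is a monotone function $f:2^I\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. For disjoint $S,T\subseteq I$, define the *difference of order* $|T|$ by

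$$\Delta_Tf(S)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(S\cup U).$$

Differences of order 1 are called *marginals*. The *weight* of $T$ is $w_f(T)=\Delta_Tf(\emptyset)$, and its *level* is $|T|$. Let $x_T(S)$ be 1 if $T\subseteq S$ and 0 otherwise. The hypercube representation is the identity $f=\sum_T w_f(T)x_T$.

For disjoint $J,S\subseteq I$, the function $U\mapsto f(S\cup U)-f(S)$ on $2^J$ is a *minor* of $f$. It describes a bidder who owns $S$ and can obtain only items of $J$. Its weight on a nonempty $T\subseteq J$ is $\Delta_Tf(S)$. We use the same terms for set functions that are not valuations.

A *class* specifies a set of valuations for every finite set of items.

**Definition 1 (Convex class).** *A class is convex if it contains the additive valuations and is closed under nonnegative linear combinations, renaming items, and adding items on which the valuation does not depend.*

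**Definition 2 (Local class).** *A class $\mathbf C$ is local if there is a constant $r\ge2$ such that a valuation belongs to $\mathbf C$ if and only if all its minors on at most $r$ items do.*

A local class is closed under minors. Hence the signs of its level-$d$ weights are exactly the signs of its order-$d$ differences.

Let $\mathbf{G_k}$ be the class of *$k$-wise dependent* valuations, whose weights vanish above level $k$. A class is *unbounded* if it is contained in no $\mathbf{G_k}$. If all differences of some order vanish, so do all higher ones. Thus a local class is unbounded exactly when it has a nonzero weight at every level $d\geq 1$.

The *welfare* of an allocation $(S_1,\dots,S_n)$ of disjoint bundles is $\sum_i f_i(S_i)$, and $\mathrm{OPT}$ is its maximum. A protocol exchanges public messages, may use randomness, and outputs an allocation. It has *ratio* $\rho$ if its expected welfare is at least $\mathrm{OPT}/\rho$ on every profile. A *value query* asks a bidder for $f_i(S)$. As in [19], PQE (respectively, PTE) consists of the classes whose members can be learned exactly with polynomially many value queries (respectively, with value queries in polynomial time).

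Real values can force long messages for trivial reasons. We therefore prove lower bounds on finite families of profiles with limited precision. A family has *precision* $p$ if, for each bidder and bundle, at most $2^p$ values occur. On such a family, a value query can be answered with $p$ bits.

We use two standard facts.

**Fact 1 (Disjointness [2, 14]).** *Suppose $n\ge2$ players hold subsets of a set $Z$. The subsets are either pairwise disjoint, or have one common element and are otherwise disjoint. Distinguishing these cases with bounded error requires $\Omega(|Z|/n^2)$ bits of public communication.*

**Fact 2 (Gilbert–Varshamov bound).** *For every $\ell$ there is a code $Z_\ell\subseteq\{0,1\}^\ell$ with at least $2^{\ell/6}$ words and pairwise Hamming distances at least $\ell/4$.*

Unless stated otherwise, constants may depend on the class.

## 3 Classes of valuations that are easy to elicit

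### 3.1 $k$-wise dependent and supermodular valuations

Two positive results are known. First, a valuation in $\mathbf{G_k}$ is determined by its values on bundles of at most $k$ items, so $\mathbf{G_k}$ is in PTE [5, 19].

Second, call a valuation *supermodular* if all its differences of order 2 are nonnegative. For two supermodular bidders, $S\mapsto f_1(S)+f_2(I\setminus S)$ is supermodular. Submodular function minimization [20] therefore finds an optimal allocation with polynomially many value queries.

### 3.2 Valuations with a nonpositive level

**Definition 3.** *For $d\ge2$, $\mathbf{Neg_d}$ is the class of valuations whose differences of order $d$ are all nonpositive.*

The class $\mathbf{Neg_2}$ consists of the submodular valuations. For $d\ge3$, the class allows complementarities as well as substitutabilities. The following lemma limits the strength of these complementarities.

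**Lemma 1.** *Let $f\in\mathbf{Neg_d}$ and $K=d^2$. For any disjoint, possibly empty, subsets $B_1,\dots,B_K$ of a bundle $S$,*

$$\frac1K\sum_{u=1}^K f(S\setminus B_u)\ge\frac12 f(S).$$

*Proof.* Let $S_0=S\setminus\bigcup_uB_u$. For $0\le j\le K$, let $g(j)$ be the average value of the union of $S_0$ with $j$ of the blocks. The function $g$ is nonnegative and nondecreasing. We must show that $g(K)\le2g(K-1)$.

Adding the items of each block one at a time expresses a difference with respect to $d$ disjoint blocks as a sum of ordinary differences of order $d$. The $d$-th forward differences of $g$ are averages of such block differences, so they are nonpositive.

It follows that every divided difference $g[t_0,\dots,t_d]$ on integers $0\le t_0<\dots<t_d\le K$ is nonpositive. For consecutive nodes this is the preceding statement. Otherwise, take an unused integer $s$ between $t_0$ and $t_d$. The identity

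$$(t_d-t_0)\,g[t_0,\dots,t_d]=(t_d-s)\,g[t_1,\dots,t_d,s]+(s-t_0)\,g[t_0,\dots,t_{d-1},s]$$

proves the claim by induction on $t_d-t_0$.

Apply this to the nodes $K-j^2$, for $j=0,\dots,d$. It says that $g(K)$ is at most the value at $K$ of the polynomial interpolating $g$ at the other $d$ nodes. Thus

$$g(K)\le\sum_{j=1}^d\lambda_j\,g(K-j^2),\qquad
\lambda_j=\prod_{\substack{1\le i\le d\\ i\ne j}}\frac{i^2}{i^2-j^2}=(-1)^{j-1}\frac{2(d!)^2}{(d-j)!\,(d+j)!}.$$

Both $|\lambda_j|$ and $g(K-j^2)$ are nonincreasing in $j$. The alternating sum is therefore at most its first term. Since $\lambda_1=2d/(d+1)<2$, the lemma follows. □

**Theorem 1.** *For any number $n$ of bidders with valuations in $\mathbf{Neg_d}$, there is a randomized protocol with ratio $2d^2$. It uses one value query per bidder and a number of bits polynomial in $n$, $m$ and $d$.*

*Proof.* The elicitor first asks for the values $f_i(I)$. Let $V$ be their maximum, so that $V\le\mathrm{OPT}$. We may assume $V>0$. Put $K=d^2$ and $\delta=V/(4Km)$.

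The bidders now simulate $T$ rounds of a game. In each round, every bidder announces a bid from $\{0,\delta,2\delta,\dots,V\}$ on each item. Each item goes to a highest bidder, with ties broken by index. A bidder's utility is her value for the items won, minus her bids on them. The protocol outputs the allocation of a uniformly random round.

Each bidder draws her bid vector by the Hedge algorithm [12], using only earlier rounds and her own coins. Let $U_i$ be her average utility. Define her regret $R_i$ so that $U_i+R_i$ is the average utility of her best fixed bid vector in hindsight. Utilities lie in $[-mV,V]$, so the guarantee of Hedge gives

$$\mathbb E R_i\le O\!\left(mV\sqrt{m\log(dm)/T}\right).$$

Choose a polynomial $T$ for which $\mathbb E\sum_iR_i\le V/(4K^2)$.

Bidding zero shows that $U_i+R_i\ge0$. Also, replacing a bid greater than $V$ by zero never lowers utility. Hence $U_i+R_i$ bounds the average utility of every fixed vector of nonnegative multiples of $\delta$.

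Fix the history of play and an optimal allocation $(O_1,\dots,O_n)$. The *price* of an item in a round is its highest bid. Let $\bar p$ be the average price vector, and let $p^1,\dots,p^K$ be the price vectors of $K$ independent uniformly random rounds.

Consider the bid vector for bidder $i$ that equals $\delta+\max_{u<K}p^u_a$ on each $a\in O_i$, and zero elsewhere. Its expected total is at most $(K-1)\bar p(O_i)+\delta|O_i|$. Define the disjoint sets

$$B_u=\{a\in O_i: p^u_a>p^v_a\text{ for all }v\ne u\}.$$

In the $K$-th sampled round, this vector wins at least $O_i\setminus B_K$. By symmetry of the samples and Lemma 1, the expected value of that bundle is at least $f_i(O_i)/2$. The vector is independent of the $K$-th sample, so

$$U_i+R_i\ge\tfrac12f_i(O_i)-(K-1)\bar p(O_i)-\delta|O_i|.$$

The average welfare is $W=\sum_iU_i+\bar p(I)$. Summing over the bidders and using $U_i+R_i\ge0$, we obtain

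$$(K-1)\Big(W+\sum_iR_i\Big)\ge\tfrac12\mathrm{OPT}-\delta m.$$

Consequently,

$$\mathbb EW\ge\frac{\mathrm{OPT}}{2(K-1)}-\frac{V}{4K(K-1)}-\frac V{4K^2}\ge\frac{\mathrm{OPT}}{2K}.\qquad\square$$

## 4 Reducing a class to its signs

A local convex class may impose complicated inequalities between weights at different levels. In this section we show that these inequalities have no effect on approximability.

**Definition 4 (Sign class).** *Let $\mathbf C$ be local with constant $r$. The class $\mathbf{Sign}(\mathbf C)$ consists of the valuations such that, for each $1\le d\le r$, every nonzero difference of order $d$ has the sign of some level-$d$ weight occurring in $\mathbf C$.*

Clearly $\mathbf C\subseteq\mathbf{Sign}(\mathbf C)$. To reduce in the other direction, we construct a valuation that stays in $\mathbf C$ under all sufficiently smooth perturbations.

**Lemma 2.** *Let $\mathbf C$ be convex and closed under minors, with a nonzero weight at level $d$. Every linear combination of functions $x_T$ with $1\le|T|\le d$ is a difference of two members of $\mathbf C$.*

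*Proof.* For each $1\le k\le d$, some difference of order $k$ is nonzero. Taking a minor gives a member of $\mathbf C$ on $k$ items whose top weight is nonzero. Placed on a set $T$ of size $k$, this member is a nonzero multiple of $x_T$ plus a combination of the $x_U$ with $\emptyset\ne U\subsetneq T$. By induction on $k$, each $x_T$ lies in the linear span of the class. Collecting positive and negative coefficients completes the proof. □

**Lemma 3.** *Let $\mathbf C$ be an unbounded local convex class. There is a constant $\kappa\ge1$ such that, on any set of $M$ items, some $b\in\mathbf C$ has the following properties.*

*a) The value $b(S)$ depends only on $|S|$ and is at least $|S|/M$. All marginals of $b$ are at most $\kappa/M$.*

*b) Let $u$ be a set function with $u(\emptyset)=0$. Suppose that every minor of $u$ on a set $J$ of at most $r$ items is a member of $\mathbf C$ plus $\sum_{\emptyset\ne T\subseteq J}\theta_Tx_T$, where $|\theta_T|\le M^{-|T|}$. Then $b+u\in\mathbf C$.*

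*Proof.* Let $1\le|T|=d\le r$. By Lemma 2, we can write $x_T=p-q$ with $p,q\in\mathbf C$ on the item set $T$. Averaging over permutations of $T$, we may take $p$ and $q$ to be symmetric. Put $g_d=p+q$. Then

$$g_d+\theta x_T=(1+\theta)p+(1-\theta)q\in\mathbf C\qquad\text{for }|\theta|\le1.\tag{1}$$

For $d=1$ we take $p=x_T$ and $q=0$. Define

$$b(S)=\sum_{1\le|T|\le r}M^{-|T|}g_{|T|}(S\cap T).$$

An item lies in at most $M^{d-1}$ sets of size $d$. Hence a) holds with $\kappa=\sum_{d\le r}\max g_d$.

Consider a minor of $b$ on $J$, where $|J|\le r$. The terms with $T\subseteq J$ appear in it unchanged. Every other term contributes a minor of a member of $\mathbf C$. The corresponding minor of $b+u$ is therefore a member of $\mathbf C$ plus

$$\sum_{\emptyset\ne T\subseteq J}M^{-|T|}\Big(g_{|T|}(\,\cdot\,\cap T)+M^{|T|}\theta_Tx_T\Big).$$

By (1), it belongs to $\mathbf C$. The case $|J|=1$ shows that $b+u$ is monotone, and locality gives $b+u\in\mathbf C$. □

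**Theorem 2.** *Let $\mathbf C$ be an unbounded local convex class with constant $r$. For all $m,n$ and $0<\epsilon<1$, there is $M=O(m^rn^2/\epsilon)$ with the following property. Any protocol with ratio $\rho\le n$ for $n$ bidders in $\mathbf C$ on $M$ items yields a protocol with ratio $\rho/(1-\epsilon)$ for $n$ bidders in $\mathbf{Sign}(\mathbf C)$ on $m$ items. The only additional communication is each bidder's value for the set of all items.*

*Proof.* Using the additional values, scale the profile so that $\max_if_i(I)=1$; the zero profile is trivial. Then $\mathrm{OPT}\ge1$. Put $\eta=\epsilon/(\kappa n^2)$.

Replace each item by $N$ copies, and let $M=mN$. Given a set $S$ of copies, form a random bundle by including each original item independently, with probability equal to the fraction of its copies in $S$. Let $\hat f_i(S)$ be the expected value of this bundle under $f_i$. We claim that $\hat f_i+\eta b\in\mathbf C$ for a suitable $N=O(m^{r-1}/\eta)$.

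The function $\hat f_i$ is affine in each of the $m$ fractions. Thus $\Delta_T\hat f_i(S)=0$ if $T$ contains two copies of one item. Otherwise, with $d=|T|$, this difference is $N^{-d}$ times an average of order-$d$ differences of $f_i$. Its absolute value is at most $2^dN^{-d}$. If it is nonzero and $d\le r$, its sign occurs at level $d$ in $\mathbf C$.

For each level $d\le r$ and each sign $\sigma\in\{-1,1\}$ occurring there, fix $e_{d,\sigma}\in\mathbf C$ on $d$ items with top weight $\sigma$. Consider the hypercube representation of a minor of $\hat f_i$ on at most $r$ items. Write each of its terms $\theta\sigma x_T$, where $\theta>0$, as $\theta e_{|T|,\sigma}$ placed on $T$, plus corrections on proper subsets of $T$. This expresses the minor as a member of $\mathbf C$ plus

$$\sum_{1\le|U|<r}\gamma_Ux_U,\qquad|\gamma_U|\le c_0N^{-|U|-1},$$

where $c_0\ge 1$ depends only on $\mathbf C$. For $N=\lceil c_0m^{r-1}/\eta\rceil$, we have $|\gamma_U|/\eta\le M^{-|U|}$. Lemma 3, applied to $u=\hat f_i/\eta$, proves the claim.

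Run the given protocol on the valuations $\hat f_i+\eta b$. Their optimal welfare is at least $\mathrm{OPT}$, since the copies of each item can be kept together. Then assign each original item independently, giving it to a bidder with probability equal to her fraction of its copies. As $b\le\kappa$, the expected welfare is at least

$$\frac{\mathrm{OPT}}\rho-n\eta\kappa=\frac{\mathrm{OPT}}\rho-\frac\epsilon n\ge(1-\epsilon)\frac{\mathrm{OPT}}\rho.\qquad\square$$

**Corollary 1.** *Suppose a local convex class $\mathbf C$ contains all submodular valuations and at least one other valuation. Then $\mathbf{Sign}(\mathbf C)$ is the class of all valuations. For every fixed $n\ge2$, no constant ratio smaller than $n$ is achievable for $\mathbf C$ with polynomial communication.*

*Proof.* Both signs occur at level 2. For $|T|\ge3$, take a strictly increasing, strictly concave quadratic function of $|S|$ that vanishes at 0. Adding a small multiple of $x_T$ of either sign leaves it monotone and submodular. So both signs occur at all higher levels too.

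For unrestricted valuations with values in $\{0,1\}$ and fixed $n$, distinguishing optimal welfare $n$ from optimal welfare at most 1 requires exponential randomized communication [16]. Theorem 2 now gives the result. □

Ratio $n$ is attained by giving all items to the bidder who values them most.

## 5 Classes of valuations that are hard to elicit

### 5.1 Storing information in a valuation

We first show that a member of an unbounded local convex class can store exponentially many bits, each of which changes a value by a constant amount. Put

$$\psi(t)=\max\{0,1-20t\}^{r+1},\qquad\tau=(20(r+1))^{-r}.$$

For a family $\mathcal Y$ of bundles on $M$ items, define

$$h_{\mathcal Y}(S)=\sum_{Y\in\mathcal Y}\psi\big(|S\triangle Y|/M\big).$$

We say that $S$ is *near* $Y$ if $|S\triangle Y|<M/20$.

**Lemma 4.** *Let $\mathbf C$ and $b$ be as in Lemma 3, with $M>15r$. Suppose the bundles in $\mathcal Y$ have size at least $M/3$ and pairwise distances at least $M/6$. Then $b+\tau h_{\mathcal Y}$ belongs to $\mathbf C$, and its marginals are at most $(\kappa+1)/M$.*

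*Proof.* The size condition gives $h_{\mathcal Y}(\emptyset)=0$. Bundles near different members of $\mathcal Y$ are at distance greater than $M/15>r$. So at most one summand contributes to any difference of order $d\le r$.

Adding an item changes $|S\triangle Y|$ by $+1$ or $-1$, depending only on whether the item is in $Y$. The contribution is therefore, up to sign, a $d$-th forward difference of $\psi$ with step $1/M$. Its absolute value is at most $M^{-d}\sup_{t\ge0}|\psi^{(d)}(t)|\le M^{-d}/\tau$. Both conclusions follow from Lemma 3. □

### 5.2 Constant-factor hardness

To make the stored bits relevant, we need exponentially many allocations that would otherwise be tied. Any interaction between two items creates such ties.

**Lemma 5.** *Let a convex class $\mathbf C$ contain a valuation on two items whose level-2 weight is nonzero. Put $(n_0,s)=(2,2)$ if this weight is negative, and $(n_0,s)=(3,6)$ if it is positive. For every $\ell$, on $M=s\ell$ items, there are valuations $q_1,\dots,q_{n_0}\in\mathbf C$ with values $O(M)$, and allocations $X(z)=(X_1(z),\dots,X_{n_0}(z))$ indexed by $z\in\{0,1\}^\ell$, such that:*

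*a) $|X_i(z)|=M/n_0$ and $|X_i(z)\triangle X_i(z')|=(2s/n_0)\,\mathrm{dist}(z,z')$. For each $i$ and $j$, some item belongs to $X_i(z)$ exactly when $z_j=1$.*

*b) The sum $\sum_iq_i(X_i(z))$ does not depend on $z$.*

*c) A fixed rule converts every allocation into some $X(z)$. If $v_1,\dots,v_{n_0}$ are valuations with marginals at most $L$, the conversion does not lower the welfare of the profile $(v_i+6Lq_i)_i$.*

*Proof.* By scaling and adding an additive valuation, we may assume that the two-item valuation has pair weight $\pm1$ and gives each single item the same value $\alpha$. Divide the items into $\ell$ groups of size $s$.

In the negative case, let $q_1(S)=q_2(S)$ be $\alpha|S|$ minus the number of groups contained in $S$. A group has two best assignments, namely those giving one item to each bidder.

In the positive case, arrange each group as a cycle of length six. Label its edges with the bidders $1,2,3,1,2,3$ in cyclic order. Let $q_i(S)$ be $\alpha|S|$ plus the number of edges labeled $i$ contained in $S$. Adjacent edges have different labels, so the edges won by their bidders form a matching. Again there are two best assignments, given by the two perfect matchings. Each bidder receives one of her two disjoint edges in the first, and the other edge in the second.

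In both cases $q_i\in\mathbf C$. Let $z_j$ select a best assignment of group $j$. This defines $X(z)$ and proves a) and b).

For c), first give all unassigned items to bidder 1. Then replace the assignment of each group that is not a best one by the first best assignment. Each replacement raises $\sum_iq_i$ by at least 1. It moves at most six items, so it lowers $\sum_iv_i$ by at most $6L$. □

**Theorem 3.** *For every unbounded local convex class $\mathbf C$, there is $c>0$ such that achieving ratio $1+c$ for three bidders requires $2^{\Omega(m)}$ bits. Two bidders suffice if some member of $\mathbf C$ is not supermodular. The bounds hold on families of precision 1.*

*Proof.* The class has a two-item member with nonzero pair weight. If some member is not supermodular, we choose this weight negative. Apply Lemma 5 with $\ell=\lfloor m/s\rfloor$. Any extra items are worthless, and any extra bidder has the zero valuation.

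Given subsets $A_1,A_2$ of the code $Z_\ell$, put

$$v_i=b+\tau h_{\{X_i(y):\,y\in A_i\}}\qquad(i=1,2),$$

and put $v_3=0$ if $n_0=3$. By Lemma 5 a), bundles belonging to distinct codewords are at distance at least $M/6$. So Lemma 4 applies. Give bidder $i$ the valuation $v_i+6Lq_i\in\mathbf C$, where $L=(\kappa+1)/M$. The value of a bundle depends on at most one bit of $A_i$, so the precision is 1.

Without the two terms involving $h$, every allocation $X(z)$ has the same welfare $W_0=O(1)$. For each $z$, at most one codeword $y$ has $X_1(z)$ near $X_1(y)$. By Lemma 5 a), nearness for bidder 2 selects the same codeword. Together with Lemma 5 c), this has two consequences:

- if $A_1\cap A_2\ne\emptyset$, then $\mathrm{OPT}=W_0+2\tau$;
- any allocation of welfare greater than $W_0+\tau$ identifies, after conversion, a codeword in $A_1\cap A_2$.

Choose a constant $c>0$ with $c(W_0+2\tau)\le\tau/3$ for all $\ell$. If the sets intersect, a protocol with ratio $1+c$ loses at most $\tau/3$ in expectation. By Markov's inequality, it loses less than $\tau$ with probability at least $2/3$. Two more bits check whether the identified codeword belongs to both sets. This solves disjointness on $Z_\ell$, and Facts 1 and 2 give the bound. □

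### 5.3 Polynomial-factor hardness

**Definition 5.** *$\mathbf{Pos_r}$ is the class of valuations whose differences of orders $1,\dots,r$ are all nonnegative.*

This is an unbounded local convex class, and $\mathbf{Pos_2}$ is the class of supermodular valuations. It has two further closure properties, which let us amplify a constant gap.

**Lemma 6.** *The class $\mathbf{Pos_r}$ is closed under products. It is also closed under replacing items by disjoint nonempty blocks, where an original item counts as present when its whole block is present.*

*Proof.* The first statement follows from the product rule

$$\Delta_T(fg)(S)=\sum_{U\subseteq T}\Delta_Uf(S)\,\Delta_{T\setminus U}g(S\cup U).$$

For the second, consider a difference of the new valuation with respect to $T$ at $S$. It is zero unless every block meeting $T$ is contained in $S\cup T$. In that case, it equals a difference of the original valuation with respect to the blocks meeting $T$. There are at most $|T|$ such blocks. □

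**Theorem 4.** *Let $\mathbf C$ be a local convex class with a positive weight at every level. There is $c>0$ such that, for all large $m$ and some $n\le m$, achieving ratio $m^c$ for $n$ bidders in $\mathbf C$ requires $2^{m^c}$ bits. The bound holds on families of polynomial precision.*

*Proof.* Since $\mathbf{Pos_r}\subseteq\mathbf{Sign}(\mathbf C)$, we first treat $\mathbf{Pos_r}$ and then apply Theorem 2.

*Valuations on virtual items.* Consider the $M=2\ell$ virtual items $(j,\sigma)$, where $1\le j\le\ell$ and $\sigma\in\{0,1\}$. Put $Y(z)=\{(j,z_j):1\le j\le\ell\}$. Take $b$ and $\kappa$ from Lemma 3 for the class $\mathbf{Pos_r}$. The number $\beta=b(Y(z))$ does not depend on $z$ and lies in $[1/2,\kappa]$. For $A\subseteq Z_\ell$, define

$$G_A=\big(b+\tau h_{\{Y(y):\,y\in A\}}\big)/\beta.$$

By Lemma 4, $G_A\in\mathbf{Pos_r}$ for large $\ell$. With $\Lambda=2(\kappa+1)$, its values are at most $\Lambda$ and its marginals are at most $\Lambda/\ell$. Hence, for a positive integer $t$, the power $G_A^t$ belongs to $\mathbf{Pos_r}$ and has marginals at most $t\Lambda^t/\ell$.

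For large $t$, set

$$n=\ell=\lceil(t+1)\Lambda^t\rceil,\qquad R=(1+\tau/\beta)^t.$$

Then $R\le\Lambda^t$ and $R\ge(1+\tau/\kappa)^t=n^{\Omega(1)}$. The value $G_A^t(Y(z))$ is always at most $R$. It equals $R$ if $z\in A$, and it equals 1 if $Y(z)$ is near no $Y(y)$ with $y\in A$.

*The auction.* The actual items are the triples $(i,i',j)$, where $i\ne i'$ are bidders and $1\le j\le\ell$. For bidder $i$, represent the virtual items by blocks as follows:

$$(j,0)\ \text{by}\ \{(i,i',j):i'\ne i\},\qquad(j,1)\ \text{by}\ \{(i',i,j):i'\ne i\}.$$

Her blocks are disjoint. She holds a set $A_i\subseteq Z_\ell$, and values a bundle by applying $G_{A_i}^t$ to the virtual items whose blocks it contains. By Lemma 6, her valuation is in $\mathbf{Pos_r}$.

Blocks representing the same virtual item for different bidders are disjoint. Thus all bidders can receive $Y(y)$ at once, for any $y$. If the sets $A_i$ have a common element, then $\mathrm{OPT}\ge nR$.

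On the other hand, the block for $(j,0)$ of bidder $i$ intersects the block for $(j,1)$ of every other bidder. So, in any allocation and for each $j$, there are two possibilities:

- all virtual items held in coordinate $j$ have the same symbol;
- one bidder holds both virtual items, and nobody else holds either.

Let $z_j$ be the common symbol in the first case, taking 0 if no item is held. Let $z_j=0$ in the second case. Altogether, the bidders hold at most $\ell$ virtual items outside $Y(z)$. By monotonicity and the bound on marginals, the welfare is at most

$$\sum_iG_{A_i}^t(Y(z))+t\Lambda^t.\tag{2}$$

This is always at most $2nR$. At most one codeword $y$ has $Y(z)$ near $Y(y)$. Unless that codeword exists and belongs to at least two of the sets $A_i$, expression (2) is at most $n+R+t\Lambda^t\le2n$.

*The reduction.* Suppose a protocol has ratio $R/4$. If the sets have a common element, its expected welfare is at least $4n$. The welfare therefore exceeds $2n$ with probability at least $1/R$.

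Run the protocol $O(R)$ times. After each run, compute the candidate codeword $y$ from the allocation, and let each bidder announce whether $y\in A_i$. Accept if two bidders ever answer yes for the same candidate. This never accepts pairwise disjoint sets, and it accepts sets with a common element with high constant probability. Facts 1 and 2 show that the protocol uses $2^{\Omega(n)}$ bits.

There are fewer than $n^3$ actual items. Each bidder's value for the set of all items is independent of $A_i$, so Theorem 2 needs no extra communication. Applying it with $\epsilon=1/2$ shows that ratio $R/8=n^{\Omega(1)}$ for $\mathbf C$ requires $2^{\Omega(n)}$ bits on $O(n^{3r+2})$ items. Consecutive values of $t$ change $n$ by a bounded factor. Adding worthless items therefore gives the statement for every large $m$.

*Precision.* Before splitting, the value of a bundle is determined by the number of virtual items held and the distance to the near member of $\{Y(y):y\in A_i\}$, if there is one. So only polynomially many values occur. After splitting, a value is a known term plus an average of these values. The probabilities in this average have a common denominator of polynomial bit length. Hence the precision is polynomial. □

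## 6 Characterizing polynomial elicitation

### 6.1 Local convex classes

**Theorem 5 (Trichotomy).** *Let $\mathbf C$ be a local convex class. Exactly one of the following holds.*

1. *All weights at some level $d\ge2$ are zero. Then $O(m^{d-1})$ value queries per bidder suffice for full elicitation, and hence for optimal allocation.*
2. *Every level has a nonzero weight, but some level $d\ge2$ has no positive weight. Then ratio $2d^2$ is achievable for any number of bidders, with one value query per bidder and polynomially many bits. For some $c>0$, ratio $1+c$ requires $2^{\Omega(m)}$ bits, even with three bidders.*
3. *Every level has a positive weight. Then, for some $c>0$, ratio $m^c$ requires $2^{m^c}$ bits, for a suitable number $n\le m$ of bidders.*

*Proof.* Level 1 has positive weights, so the cases are exhaustive and mutually exclusive. Recall that $\mathbf C$ is closed under minors. In case 1, we have $\mathbf C\subseteq\mathbf{G_{d-1}}$. In case 2, $\mathbf C$ is unbounded and contained in $\mathbf{Neg_d}$, so Theorems 1 and 3 apply. Case 3 is Theorem 4. □

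The following table gives some examples.

| Restriction | Best ratio with polynomial communication |
|---|---|
| $k$-wise dependent | $1$ |
| Differences alternate in sign up to a fixed order $r\ge2$ (submodular if $r=2$) | constant greater than 1 |
| Differences of one fixed order $d\ge2$ are nonpositive | constant greater than 1 |
| Differences are nonnegative up to a fixed order $r\ge2$ (supermodular if $r=2$) | $m^{\Theta(1)}$ |
| One item changes any other item's marginal by at most one percent | $m^{\Theta(1)}$ |

Neither hypothesis of Theorem 5 can be dropped. Gross substitutes form a local class [18] with nonzero weights at every level, yet they admit optimal allocation with polynomial communication [17]. This class is not convex.

The valuations with all weights nonnegative form a convex class that is not local. These are the Toolbox valuations of [22] without a bound on the number of terms. They have positive weights at every level, but they admit an approximation scheme by sampling, as for coverage functions in [1]. Each bidder reports $f_i(I)$ and $O(mn^2/\epsilon^2)$ terms drawn in proportion to their weights. By Hoeffding's inequality and a union bound, some such sample estimates all her values within $\epsilon f_i(I)/(2n)$. Optimizing the estimates loses at most $\epsilon\,\mathrm{OPT}$.

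### 6.2 Exact allocation for all convex classes

For exact allocation we can dispense with locality. Given a convex class, let $d(m)$ be the highest level of a nonzero weight among its members on $m$ items, and put

$$D(m)=\sum_{j\le d(m)}\binom mj.$$

Full elicitation on $m$ items takes at most $D(m)$ value queries. The next theorem matches this bound, up to a constant factor in the number of items.

**Theorem 6.** *Let $\mathbf C$ be convex, and suppose $d=d(m)\ge2$. Finding an optimal allocation of $15m$ items among three bidders in $\mathbf C$, with probability at least $2/3$, requires $\Omega(D(m))$ bits. Two bidders suffice if some member on $m$ items is not supermodular. The bounds hold on families of precision $O(d^2\log m)$, and the implied constants are absolute.*

*Proof.* Let $\mathbf E$ be the smallest convex class containing all minors of the members of $\mathbf C$ on $m$ items. It is closed under minors and has a nonzero weight at level $d$. We build hard profiles in $\mathbf E$ and then simulate them in $\mathbf C$.

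*Hard profiles in $\mathbf E$.* Apply Lemma 5 with $\ell=2m$, using a negative pair weight if one exists. Call the resulting items *active*; there are at most $12m$ of them. For $i=1,2$ and each $j$, designate an item that belongs to $X_i(z)$ exactly when $z_j=1$. Bidder $i$ holds a family $A_i$ of $d$-subsets of $\{1,\dots,\ell\}$, which we identify with sets of her designated items.

By Lemma 2, write $x_T=p_T-p'_T$ for each set $T$ of $d$ active items. Here $p_T$ and $p'_T$ are copies on $T$ of two fixed symmetric members of $\mathbf E$. The valuation

$$\sum_{T\in A_i}p_T+\sum_{T\notin A_i}p'_T\tag{3}$$

belongs to $\mathbf E$, where the second sum ranges over all other $d$-sets of active items. It equals $\sum_{T\in A_i}x_T$ plus a function of $|S|$.

Let $k_i(S)$ count bidder $i$'s designated items in $S$, and put

$$Q_i(S)=-2^{\ell+1}\big((k_i(S)-d)^2-d^2\big).$$

By Lemma 2, $Q_i=u-u'$ with $u,u'\in\mathbf E$. Add to $u$ the images of $u'$ under all nonidentity permutations of the active items. The result is a member of $\mathbf E$ equal to $Q_i$ plus a function of $|S|$. Let $v_i$ be the sum of this member and (3). Put $v_3=0$ if a third bidder is used.

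Choose $L$ to bound the marginals of the $v_i$ for all choices of $A_1,A_2$, and consider the profile $(v_i+6Lq_i)_i$. Regard $z$ as a subset of $\{1,\dots,\ell\}$. Up to a term independent of $z$, the welfare of $X(z)$ is

$$|\{T\in A_1:T\subseteq z\}|+|\{T\in A_2:T\subseteq z\}|-2^{\ell+2}(|z|-d)^2.$$

This is negative when $|z|\ne d$. When $|z|=d$, it counts the families that contain $z$. If the families intersect, Lemma 5 c) therefore converts any optimal allocation into a common member, which two more bits can verify. Fact 1 gives a lower bound proportional to

$$\binom{2m}d=\sum_{j\le d}\binom mj\binom m{d-j}\ge D(m).$$

*Simulation in $\mathbf C$.* For each of the two or three bidders used, add a pool $P_i$ of $m$ new items. Consider a minor in bidder $i$'s valuation, obtained from a member of $\mathbf C$ on $m$ items. Replace it by that member. Keep the free items in their positions, place the items fixed as present in $P_i$, and place those fixed as absent in another bidder's pool. Doing this for every term gives a valuation in $\mathbf C$.

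Next, give bidder $i$ an additional additive value for each item of $P_i$. Choose this value larger than the total of all the bidders' other values, for every choice of $A_1,A_2$. Every optimal allocation now gives each pool to its owner. On such allocations, each replacement differs from its minor by a constant. The allocation of the active items is therefore optimal for the profile in $\mathbf E$. At most $15m$ items are used, and we add worthless items if necessary.

*Precision.* Average the replacements of $p_T$ and $p'_T$ over the permutations of $T$, and use copies of the same replacements for all $T$. The value of a fixed bundle $S$ then depends on $A_i$ only through the $d+1$ counts $|\{T\in A_i:|S\cap T|=j\}|$. Each count is at most $(2m)^d$, which gives precision $O(d^2\log m)$. □

**Corollary 2.** *For a convex class $\mathbf C$, the following are equivalent.*

*a) $\mathbf C\subseteq\mathbf{G_k}$ for some constant $k$.*

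*b) $\mathbf C$ is in PTE.*

*c) $\mathbf C$ is in PQE.*

*d) Optimal allocations for three bidders in $\mathbf C$ can be found with polynomially many value queries.*

*For two bidders, polynomially many value queries suffice if and only if a) holds or every member of $\mathbf C$ is supermodular.*

*Proof.* Section 3.1 gives a) $\Rightarrow$ b), and b) $\Rightarrow$ c) $\Rightarrow$ d) is immediate. If a) fails, the nondecreasing function $d(m)$ tends to infinity, so $D(m)$ grows faster than every polynomial. On the families of Theorem 6, a value query costs only polynomially many bits. Thus d) fails. The statement for two bidders follows in the same way, using Section 3.1 for supermodular classes. □

Adding bidders with the zero valuation extends d) to any fixed $n\ge3$.

## 7 Conclusions and future research

We have shown that the hypercube representation determines the complexity of preference elicitation for convex classes of monotone valuations. For exact allocation with three or more bidders, the deciding quantity is the highest level with a nonzero weight. Within these classes, partial elicitation is polynomial only when full elicitation with value queries already is. For approximate allocation in local convex classes, the deciding information is which signs occur at each level, and only three behaviors are possible.

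Several questions remain. The protocol of Theorem 1 asks for bids on items, and we do not know whether value queries alone give a constant ratio for $\mathbf{Neg_d}$ when $d\ge3$. We have not determined the optimal constants in the second case of the trichotomy, although Theorem 2 reduces this task to classes defined by signs. The optimal exponents in the third case are also open. Finally, a classification of local classes that are not convex would have to account for gross substitutes, and for any other such classes in which allocation is easier than learning.
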